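\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{Distorting an Adversary's View of a Gaussian Initial State: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A control system can keep an eavesdropper's mean square error large with very little secret key. Agarwal, Karmoose, Diggavi, Fragouli and Tabuada showed that $3n$ key bits give $0.9998$ of the largest possible worst case distortion for a fully observed $n$-dimensional linear system. They assume a Gaussian initial state with diagonal covariance, inputs and noise independent of the previous states, and a state matrix with singular values above one. Their constant comes from a numerical evaluation. We give a short proof in which that evaluation is replaced by the integral of one derivative. Under the same assumptions, and for any covariance, it attains the maximum exactly with $2n$ bits.
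\end{abstract}

\section{Introduction}
When a cyber-physical system reports its state over an open link, what often matters is how accurately an eavesdropper, Eve, can estimate that state. Agarwal et al.~\cite{AKDFT} measure security by her mean square error, and ask how large it can be made when the system and its legitimate receiver, Bob, share a few secret bits.

Take a drone whose position $V$ on a line is standard Gaussian, with density $\varphi$. With one key bit it can reveal $|V|$ and encrypt the sign. Eve's best estimate is then $0$, so her error is maximal on average. But when she sees a small $|V|$, her error is small. To protect every transmission, \cite{AKDFT} uses three bits to shift $V$ cyclically inside the window $[-4.84,4.84)$ and to reflect it outside. One must then bound from below the variance of an eight-point distribution with Gaussian weights, over a continuum of packets. The resulting value $0.9998$ is reported there numerically, and the main theorem \cite[Theorem~4.4]{AKDFT} rests on it.

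Our observation is that the drone should reveal $|V|\varphi(V)$ in place of $|V|$. This leaves at most four candidates, so two bits can hide which one is true. Since the derivative of $v\varphi(v)$ is $(1-v^2)\varphi(v)$, the revealed number leaves the mean of $V^2$ at exactly $1$. There is no parameter to tune and no error to estimate. The contributions are:

\noindent$\bullet$ For the worst case distortion, a self-contained proof of the main theorem of \cite{AKDFT}, with $3n$ improved to $2n$ and $0.9998$ to $1$ (Section~\ref{sec:worst}). As in \cite{AKDFT}, the state is fully observed, the initial state is Gaussian and independent of the inputs and noise, and the state matrix shortens no vector.

\noindent$\bullet$ For the average distortion, a brief derivation of the formula of \cite{AKDFT} for mirroring a trajectory with a density (Section~\ref{sec:avg}). The main proof does not use it.

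\smallskip
\noindent\textbf{Related Work.}
The closest works are \cite{AKDFT} and its extended version \cite{AKDFT2}, which keeps the three-bit scheme and the constant $0.9998$. From \cite{AKDFT} we take the idea of encrypting only the initial state and disclosing the increments. Secrecy measured by distortion goes back to Yamamoto (see \cite{Yam}), and the single shot problem was studied by Tsai et al.~\cite{Tsai}. Revealing a bin and applying a one-time pad \cite{Sha} to the position within it is a device used by Schieler and Cuff \cite{SC}. Song, Cuff and Poor \cite{SCP} use one key bit per symbol to hide a Gaussian sign.

The level sets of $|v|\varphi(v)$ come from a classical construction. Skorokhod wrote a centered law as a mixture of centered two-point laws (see \cite{Obl}), and Pinelis \cite{Pin} studied the underlying pairing under the name \emph{reciprocating function}. Our level sets are this pairing for the variable $V^2-1$. What we add is its use as a cipher, which we have not found elsewhere. No result of these papers is needed in the proofs.

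\section{System Model}
\noindent\textbf{Notation.} A prime denotes transposition, $\|\cdot\|_F$ is the Frobenius norm, and $X_a^b=(X_a,\dots,X_b)$. We write $R_Y$ and $R_{Y|Z}$ for covariance and conditional covariance matrices.

\noindent\textbf{System Dynamics.} The state $X_t\in\R^n$ obeys
\begin{equation}\label{eq:sys}
X_{t+1}=AX_t+N_t,\qquad N_t:=BU_t+w_t,
\end{equation}
for $1\le t<T$, with input $U_t$ and process noise $w_t$. The system observes $X_t$ exactly ($C=I$ and $v_t=0$ in \cite{AKDFT}).

\noindent\textbf{Communication and Adversary Models.} The key $K$ is uniform and independent of the trajectory $X=X_1^T$. The packet $Z_t$ is a function of $(X_1^t,K)$. A scheme is \emph{lossless} if Bob can compute each $X_t$ from $(Z_1^t,K)$. Eve knows the model and the scheme, and sees $Z=Z_1^T$.

\noindent\textbf{Inputs and States.} For the worst case result we assume that
\begin{equation}\label{eq:ind}
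X_1\text{ is independent of }N_1^{T-1}.
\end{equation}
This is the independence used in \cite[Appendix~V-C]{AKDFT}. It holds whenever $(U_t,w_t)$ is independent of the previous states $X_1^t$, because these determine $(X_1,N_1^{t-1})$. The statement of \cite[Theorem~4.4]{AKDFT} abbreviates the assumption to independence from $X_t$. The Appendix shows that this cannot mean independence at equal times only, since the theorem would then be false.

\noindent\textbf{Distortion Metrics.} Eve's least mean square error at time $t$ is $D(t,Z)=\tr R_{X_t|Z}$. The average and worst case distortions are
\[
D_E=\frac1T\sum_{t=1}^T\E D(t,Z),\qquad
D_W=\essinf_Z\,\min_t D(t,Z).
\]
Conditional laws are defined only up to null sets, so the minimum over $Z$ in \cite{AKDFT} is written as an essential infimum (see also the remark after Theorem~\ref{thm:scalar}).

\noindent\textbf{Design Goals.} We want a lossless scheme with large distortion. Eve can always guess the prior mean, so $\E D(t,Z)\le\tr R_{X_t}$, where the right side is $+\infty$ if $X_t$ has no second moment. Hence
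\begin{equation}\label{eq:upper}
D_W\le D_W^{\max}:=\min_t\tr R_{X_t}.
\end{equation}

\section{Optimizing the Average Distortion $D_E$}\label{sec:avg}
\noindent\textbf{Mirroring Scheme.} Fix $S_t$ and $b_t$ with $S_tS_t'=I$, and let $\tilde x$ be the reflected trajectory, $\tilde x_t=x_t-2S_t'(S_tx_t-b_t)$. The scheme of \cite{AKDFT} sends $Z=X$ or $Z=\tilde X$ according to one key bit.

\begin{theorem}[{\cite[Theorem~3.1]{AKDFT}}]
Let $X$ have density $f$ with respect to Lebesgue measure, or another $\sigma$-finite measure preserved by the reflection. The mirroring scheme is lossless, and
\[
D_E=\frac1T\sum_{t=1}^T\E\left[\frac{2f(\tilde X)}{f(X)+f(\tilde X)}\,\|S_tX_t-b_t\|^2\right].
\]
\end{theorem}
\begin{proof}
The reflection is a measure-preserving involution. So Bob can undo it, and Eve's posterior is carried by $\{Z,\tilde Z\}=\{X,\tilde X\}$ with weights proportional to $f$. Let $X^*$ be a fresh draw from this posterior. The usual formula for a variance in terms of two independent copies gives $\E D(t,Z)=\frac12\E\|X_t-X_t^*\|^2$. Given $X$, the draw is $\tilde X$ with probability $f(\tilde X)/(f(X)+f(\tilde X))$, and is $X$ otherwise. Finally, $\|X_t-\tilde X_t\|^2=4\|S_tX_t-b_t\|^2$.
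\end{proof}

\section{Optimizing the Worst Case Distortion $D_W$}\label{sec:worst}
We first encrypt one Gaussian number, and then use that cipher on each coordinate of the standardized initial state.

\subsection{Building Step: Scalar Case}
Let $\varphi$ be the standard Gaussian density, and put $g(v)=|v|\varphi(v)$. Then
\begin{equation}\label{eq:der}
\frac{dg}{dv}=(1-v^2)\varphi(v)\qquad(v>0).
\end{equation}
Thus on $[0,\infty)$ the even function $g$ rises from $0$ to $g(1)<1$, and then decreases to $0$. It is one-to-one on each of the intervals
\[
(-\infty,-1),\quad[-1,0),\quad[0,1),\quad[1,\infty).
\]
Number these $0,1,2,3$, and let $J(v)$ be the number of the interval containing $v$. For a key $k\in\{0,1,2,3\}$, define
\begin{equation}\label{eq:enc}
\mathcal E(v,k)=g(v)+\big((J(v)+k)\bmod 4\big).
\end{equation}

\begin{theorem}\label{thm:scalar}
Let $V\sim\mathcal N(0,1)$, let $K$ be an independent uniform two-bit key, and let $Z=\mathcal E(V,K)$. Then $(Z,K)$ determines $V$, and $\Var(V|Z)=1$ almost surely.
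\end{theorem}
\begin{proof}
The fractional part of $Z$ is $W=g(V)$. The integer part and the key give $J(V)$, and $J(V)$ and $W$ give $V$.

Whatever the value of $V$, the integer part is uniform. It is therefore independent of $V$, and $V$ has the same conditional law given $Z$ as given $W$. Since $g$ and $\varphi$ are even, $\E[V|W]=0$.

For $0<s<g(1)$, the event $\{W>s\}$ equals $\{a<|V|<b\}$, where $0<a<1<b$ and $g(a)=g(b)=s$. By \eqref{eq:der},
\begin{align*}
\E\big[(1-V^2)\mathbf 1_{\{W>s\}}\big]
&=2\int_a^b(1-v^2)\varphi(v)\,dv\\
&=2\big(g(b)-g(a)\big)=0.
\end{align*}
For all other $s$ the event has probability $0$ or $1$, and the expectation is again $0$. A finite signed measure on $\R$ that vanishes on every half-line $(s,\infty)$ is zero. Hence $\E[1-V^2|W]=0$.
\end{proof}

\noindent\textbf{Remark} (not needed below). Symmetry and $\E[V^2|W]=1$ determine Eve's posterior when $W=g(a)=g(b)$. Its signs are equally likely, and $|V|=a$ has probability $(b^2-1)/(b^2-a^2)$. At $W=g(1)$ it extends continuously to the uniform law on $\pm1$. Only the input $V=0$ remains. Redefining $g(0):=g(1)$ keeps the scheme lossless, and then this posterior has variance $1$ at \emph{every} packet. For small $a$ most of its mass lies at $\pm a$: the metric $D_W$ controls mean square error, not the probability of a close guess.

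\subsection{Vector Case and Time Series}
\begin{theorem}[Main theorem]\label{thm:main}
Consider the fully observed system \eqref{eq:sys}. Suppose that $X_1\sim\mathcal N(\mu,\Sigma)$, that \eqref{eq:ind} holds, and that all singular values of $A$ are at least $1$. Then a lossless scheme with at most $2n$ key bits achieves
\[
D_W=D_W^{\max}=\tr\Sigma .
\]
\end{theorem}
\begin{proof}
Write $\Sigma=LL'$, where $L$ has $r\le n$ linearly independent columns. Then $X_1=\mu+LV$, where $V\sim\mathcal N(0,I_r)$ is a function of $X_1$. Using independent two-bit keys $K^{(i)}$, send
\[
Z_1=\big(\mathcal E(V^{(i)},K^{(i)})\big)_{i\le r},\qquad
Z_{t+1}=X_{t+1}-AX_t=N_t .
\]
Bob recovers $X_1$ by Theorem~\ref{thm:scalar}, and the later states by \eqref{eq:sys}.

By \eqref{eq:ind}, the $r$ pairs $(V^{(i)},Z_1^{(i)})$ and the sequence $Z_2^T$ are mutually independent. So, given $Z$, the $V^{(i)}$ are still independent, and each has variance $1$ by Theorem~\ref{thm:scalar}. That is, $R_{V|Z}=I_r$. Now $X_t$ equals $A^{t-1}LV$ plus a function of $Z$, and $A$ shortens no vector. Comparing columns gives
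\begin{equation}\label{eq:exact}
D(t,Z)=\|A^{t-1}L\|_F^2\ \ge\ \|L\|_F^2=\tr\Sigma .
\end{equation}
Thus $D_W\ge\tr\Sigma=\tr R_{X_1}\ge D_W^{\max}$, and \eqref{eq:upper} gives equality.
\end{proof}

Theorem~\ref{thm:main} contains \cite[Theorem~4.4]{AKDFT}: leave $n$ of the $3n$ bits unused. The case $T=1$ contains the scalar and vector results \cite[Theorems~4.2 and~4.3]{AKDFT}. The first equality in \eqref{eq:exact} does not use the assumption on $A$.

\smallskip
\noindent\textbf{Complexity.} Each step after the first takes $O(n^2)$ operations, as in \cite{AKDFT}. At the first step, the shifts and reflections of \cite{AKDFT} are replaced by one evaluation of $g$ per coordinate at the encoder, and one inversion of a monotone branch of $g$ per coordinate at the decoder.

\section{Appendix: The Independence Assumption}
This appendix is not part of the proof of Theorem~\ref{thm:main}. It shows that \eqref{eq:ind} cannot be replaced by independence at equal times, either here or in \cite{AKDFT}.

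\begin{proposition}
For each $\varepsilon\in(0,1)$ there are a horizon $T$ and a scalar system with $A>1$, $B=1$, $w_t=0$, $X_1\sim\mathcal N(0,1)$, and $U_t$ independent of $X_t$ for each $t$, such that $D_W^{\max}=1$ but every lossless three-bit scheme has $D_W\le32\varepsilon^2$.
\end{proposition}
\begin{proof}
On the unit sphere of $\R^8$, take a curve of finite length $\ell$ that passes within $\varepsilon/2$ of every point. Space $e_1,\dots,e_T$ equally along it. For large $T$, every unit vector is within $\varepsilon$ of some $e_t$, so the $e_t$ span $\R^8$. The numbers $c_t=e_t'e_{t+1}\ge\cos(\ell/(T-1))$ are positive for large $T$, and their product tends to $1$. We can therefore fix $T$, and then $A>1$, so that the recursion $\rho_1=1$, $\rho_{t+1}=A\rho_t/c_t$ stays in $[1,2]$.

Let $G\sim\mathcal N(0,I_8)$, $X_t=\rho_te_t'G$ and $U_t=X_{t+1}-AX_t$. Then
\[
\Cov(U_t,X_t)=\rho_t(\rho_{t+1}c_t-A\rho_t)=0,
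\]
so these two jointly Gaussian variables are independent. Also $D_W^{\max}=\min_t\rho_t^2=1$.

In a lossless scheme, $(Z,K)$ determines $X$ and hence $G$. Given $Z$, the vector $G$ therefore takes at most eight values, and these lie in an affine hyperplane. So $R=R_{G|Z}$ has a unit null vector $e$. Choosing $t$ with $\|e_t-e\|\le\varepsilon$ gives
\[
D(t,Z)=\rho_t^2\,(e_t-e)'R\,(e_t-e)\le4\varepsilon^2\tr R .
\]
Hence $D_W\le4\varepsilon^2\,\E\tr R\le4\varepsilon^2\tr R_G=32\varepsilon^2$.
\end{proof}

\end{document}
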